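# Lifelong Bandit Optimization: One Supermartingale Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets many related bandit problems can learn their common kernel along the way. Schur et al. (2023) do this with the algorithm LiBO and bound its regret relative to an oracle that knows the kernel. We give a proof of this guarantee in about one page. Every wrong kernel estimate forces one fixed supermartingale to be large, and this supermartingale comes from a Gaussian integral and Hölder's inequality. The proof uses no Hanson–Wright inequality, no matrix norms and no union bound over tasks. It recovers the explicit regret inequality of Schur et al. with the same constants, and it bounds the cost of wrong estimates independently of the number of tasks. The asymptotic form printed in their main text needs three amendments, and we show that none can be avoided.

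## 1 Introduction

The performance of a kernelized bandit algorithm depends on its kernel. When a sequence of tasks shares a kernel, the earlier tasks provide data from which to learn it. Schur, Kassraie, Rothfuss and Krause (2023), cited below as [S], study the case where this kernel is a sparse combination of $p$ candidates. Their algorithm LiBO begins each task with a few exploratory queries, selects candidates by a thresholded group Lasso, and hands the result to an arbitrary base algorithm.

Their main result [S, Theorem 4.1] compares the regret $R(m,n)$ on $m$ tasks of length $n$ with the oracle regret $R^\star(m,n)$. For rewards of norm at most $B$, it states that with probability $1-\delta$,
$$
R(m,n)-R^\star(m,n)=\mathcal O\big(Bm^{3/4}\sqrt n+B(nm)^{1/3}\log^{3/4}(mp/\delta)\big).\tag{1}
$$
Its precise form is an explicit inequality for general exploration schedules [S, Theorem E.1].

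We prove the guarantee by controlling all kernel estimates at once (Theorem 3.3). The squared correlation between the noise and a candidate kernel is a sum of independent terms, one per task. A single supermartingale therefore keeps it below a linear function of the sample size for the entire run. The resulting excess regret (Theorem 4.1) is
$$
\mathcal O\big(Bm^{3/4}\sqrt n+Bn+B\log^2(p/\delta)\big).
$$
The explicit inequality of [S] follows with unchanged constants (Corollary 4.2).

Read literally, (1) is false, because three things are lost in passing from the appendix of [S] to the main text. The first task may cost order $Bn$. The logarithm carries the exponent $4/3$. Finally, the sample-size condition of the consistency theorem in [S] must hold for the exploratory data. We prove (1) with these amendments and show that each is necessary (Proposition 4.3). Under the sample-size condition, we also obtain (1) exactly as printed when $m\ge n^{2/3}$ and $\delta\ge e^{-\sqrt n}$. Section 5 credits the tools we use.

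## 2 Problem Statement

We adopt the model of [S]. There are $p\ge2$ known kernels $k_j(x,x')=\phi_j(x)^\top\phi_j(x')$ on a domain $\mathcal X$, with $\phi_j(x)\in\mathbb R^{d_j}$ and $\|\phi_j(x)\|\le1$. Norms without a subscript are Euclidean. The true kernel is $k^\star=|J^\star|^{-1}\sum_{j\in J^\star}k_j$ for an unknown nonempty set $J^\star$. Task $s\le m$ has the reward function
$$
f_s=\sum_{j=1}^p\phi_j^\top\beta_s^{\star(j)},\qquad \beta_s^{\star(j)}=0\ \text{ for } j\notin J^\star,\qquad \|f_s\|_{k^\star}\le B .
$$
At step $i\le n$ of this task, the agent plays $x_{s,i}$ and observes $y_{s,i}=f_s(x_{s,i})+\varepsilon_{s,i}$. The noise variables are independent and have variance proxy $\sigma^2>0$, meaning that $\mathbb E e^{t\varepsilon_{s,i}}\le e^{\sigma^2t^2/2}$ for all real $t$. The lifelong regret is
$$
R(m,n)=\sum_{s=1}^m\sum_{i=1}^n\big(\max_x f_s(x)-f_s(x_{s,i})\big).
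$$
Each summand lies in $[0,2B]$, since $|f_s(x)|\le\|f_s\|_{k^\star}\sqrt{k^\star(x,x)}\le B$.

## 3 Meta-Learning Kernels

The first $n_s$ actions of task $s$ are *forced*. The integers $n_s\le n$ are fixed in advance. The forced actions may have any joint law that is independent of the noise. Write
$$
N_s=n_1+\dots+n_s,\qquad \bar n=\max_{s\le m}n_s .
$$

At stage $s$, let $y,\varepsilon\in\mathbb R^{N_s}$ collect the rewards and noise of the forced steps in tasks $1,\dots,s$. Then $y=\Phi\beta^\star+\varepsilon$, where $\beta^\star=(\beta_1^\star,\dots,\beta_s^\star)$ and $\Phi$ is the block-diagonal feature matrix with one block per task. We suppress the dependence of these objects on $s$. The $j$-th group of a coefficient vector is $\beta^{(j)}=(\beta^{(j)}_1,\dots,\beta^{(j)}_s)$.

The estimator Meta-KGL of [S] computes
$$
\hat\beta\in\arg\min_\beta\ \frac1{N_s}\|y-\Phi\beta\|^2+\frac{\lambda}{\sqrt s}\sum_{j=1}^p\|\beta^{(j)}\|,
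\qquad
\hat J_s=\{j:\|\hat\beta^{(j)}\|>\omega\sqrt s\}.
$$
It returns the average $\hat k_s$ of the kernels indexed by $\hat J_s$. When $s=0$ or $\hat J_s$ is empty, we take the average of all $p$ kernels.

Fix $\delta\in(0,1)$. The following two assumptions are those of [S].

**Assumption 3.1 (Beta-min).** There is $c_1>0$ such that $\|\beta^{\star(j)}\|\ge c_1\sqrt s$ for all $j\in J^\star$ and all stages $s\le m$.

**Assumption 3.2 (Compatibility).** There is $c_\kappa>0$ such that, with probability at least $1-\delta/4$, the following holds at all stages $s\le m$. For every $J$ with $|J|\le|J^\star|$ and every $v$,
$$
\sum_{j\notin J}\|v^{(j)}\|\le3\sum_{j\in J}\|v^{(j)}\|
\quad\Longrightarrow\quad
\sqrt{\frac{s}{N_s}}\,\|\Phi v\|\ge c_\kappa\sum_{j\in J}\|v^{(j)}\|.\tag{2}
$$

A fixed design satisfying (2) is a special case. Throughout, we take
$$
0<\omega<c_1,\qquad \bar\omega=\min\{\omega,c_1-\omega\},\qquad 0<\lambda<\bar\omega c_\kappa^2/2 .
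$$
This range includes the choice $\lambda=\bar\omega c_\kappa^2/8$ made in [S]. The amount of noise that the estimator tolerates at stage $s$ is measured by
$$
T_s=\frac{\lambda^2N_s^2}{16\sigma^2s}.
$$

**Theorem 3.3 (Uniform consistency of Meta-KGL).** *Let Assumptions 3.1 and 3.2 hold. Fix $\theta\in(0,1)$ and put $L=\log(4p/\delta)$. With probability at least $1-\delta/2$, we have $\hat J_s=J^\star$ simultaneously for all $s\le m$ that satisfy both*
$$
N_s\le(1-\theta)^2\,T_s\tag{3}
$$
*and*
$$
2\bar nL\le\theta^2\,T_s.\tag{4}
$$

The proof is in Appendix A. For the tuning of [S], condition (3) reads
$$
(1-\theta)\sqrt{N_s/s}\ge 32\sigma/(\bar\omega c_\kappa^2).
$$
This is the sample-size condition of [S, Theorem 3.3], with $\theta$ as the margin by which it holds. Condition (4) says that enough tasks have been seen.

**Comparison with Prior Work.** The proof in [S] imports a tail bound for $\|A\varepsilon\|$ that rests on the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.3.2). It estimates traces and operator norms of the design and carries the tail bound through a chain of oracle inequalities. It then sums failure probabilities over tasks and solves for a burn-in time, using an auxiliary algorithm to round the schedule.

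Here one display, (6), replaces the imported theorem and both matrix estimates. One event covers all tasks, and the parameter $\theta$ is never optimized. The Lasso enters through a single quadratic inequality, (7). Rounding the schedule down is enough.

## 4 Lifelong Bandit Optimization

In task $s$, LiBO plays the forced actions and then follows a base algorithm, BaseBO, equipped with $\hat k_{s-1}$. BaseBO is restarted on each task, and it may use or ignore the forced samples of that task.

The exploration rate in [S] is $t_s=\sqrt n/s^{1/4}$. We call $(n_s)$ a *LiBO schedule* if
$$
\lfloor t_s\rfloor\le n_s\le t_s+1\quad\text{and}\quad N_s\le t_1+\dots+t_s\qquad\text{for all }s\le m.
$$
This covers both rounding rules used there [S, Algorithms 2 and 5].

### 4.1 Regret Bounds

The *oracle run* is the same procedure with $k^\star$ in place of every $\hat k_{s-1}$. As in [S], we assume that with probability at least $1-\delta/2$, the actions chosen by BaseBO in this run have total regret at most $R^\star(m,n)$. Nothing is assumed about its behavior with other kernels.

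**Theorem 4.1.** *In the setting of Theorem 3.3, let $\tau$ be the number of stages $1\le s<m$ at which (3) or (4) fails. With probability at least $1-\delta$,*
$$
R(m,n)-R^\star(m,n)\le 2BN_m+2Bn(1+\tau).\tag{5}
$$
*For a LiBO schedule that satisfies (3) at all stages, this gives*
$$
R(m,n)-R^\star(m,n)\le
\underbrace{\tfrac83Bm^{3/4}\sqrt n}_{\text{forced exploration}}
+\underbrace{2Bn}_{\text{first task}}
+\underbrace{2B\min\{mn,\;C^2L^2\}}_{\text{wrong estimates}},
\qquad C=\Big(\frac{16\sigma}{\theta\lambda}\Big)^2 .
$$

Appendix B contains the proof, and the idea is as follows. Any task played with the correct kernel is identical to the same task in the oracle run. Every other step, and every forced step, costs at most $2B$. For a LiBO schedule, $T_s/\bar n$ is of order $\sqrt{ns}$. Thus (4) fails at only $\mathcal O(L^2/n)$ stages, whose total cost is $\mathcal O(BL^2)$.

We now recover the bounds of [S]. Hidden constants depend only on $\sigma/\lambda$, $\theta$ and $c_\kappa$.

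**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, each of the following bounds holds with probability at least $1-\delta$.*

*(a) Let $(n_s)$ be non-increasing, with $\rho:=\frac{\lambda}{4\sigma}\sqrt{N_m/m}>1$. If $m_0$ satisfies $N_{m_0}\ge 2n_1\log(4mp/\delta)/(\rho-1)^2$, then*
$$
R(m,n)\le2Bm_0n+2BN_m+R^\star(m,n).
$$

*(b) For a LiBO schedule that satisfies (3) at all stages,*
$$
R(m,n)-R^\star(m,n)=\mathcal O\big(Bm^{3/4}\sqrt n+Bn+B(nm)^{1/3}\log^{4/3}(mp/\delta)\big).
$$

*(c) If in addition $\delta\ge e^{-\sqrt n}$, the last term in (b) can be deleted. If also $m\ge n^{2/3}$, then (1) holds as printed.*

Part (a) is [S, Theorem E.1]. The constant displayed there corresponds to $\lambda=c_1c_\kappa^2/8$, which lies in our range for $\omega=c_1/2$. Part (b) is the amended form of (1).

### 4.2 Forced Exploration

Compatibility already limits the number of tasks. It requires $n_s\ge1$ for every $s$, so a LiBO schedule must have $m\le N_m\le\frac43\sqrt n\,m^{3/4}$, that is, $m\le(4/3)^4n^2$. By (8) in Appendix B, condition (3) holds at all stages as soon as
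$$
m\le\Big(\frac{(1-\theta)^2\lambda^2}{32\sigma^2}\Big)^{4}n^2 .
$$
So (3) only affects the constant in a restriction that the hypotheses of [S] already impose. Even so, it is needed, as are the other two amendments.

**Proposition 4.3.** *There are a two-armed environment, fixed designs satisfying (2), and a base algorithm for which, with the tuning of [S], Corollary 4.2(b) becomes false after any one of these changes:*

1. *deleting the term $Bn$;*
2. *lowering the exponent $4/3$;*
3. *dropping condition (3).*

The examples are given in Appendix C. The upper bounds do not depend on them.

## 5 Related Work

The model, the algorithms and the division of the regret into exploration, mismatch and oracle terms are due to [S], who build on Kassraie et al. (2022). We know of no other proof of their theorem. Recent work on lifelong linear bandits, such as Duong et al. (2026), treats shared subspaces and different algorithms.

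Our deterministic lemma is a condensed form of the standard basic-inequality argument for the Lasso (Bickel et al., 2009). Lounici et al. (2009, 2011) developed it for the multi-task group Lasso, along with support recovery by thresholding, and [S] use it as well.

Writing the exponential of a squared norm as a Gaussian average is also standard. It underlies the method of mixtures in linear bandits (Abbasi-Yadkori et al., 2011) and the quadratic-form bound of Hsu et al. (2012), who continue with a singular value decomposition. Ziemann (2025) gives an elementary proof of the Hanson–Wright inequality. Substituting either of the last two results into [S] would leave the matrix estimates and the union bound over tasks in place. We apply Hölder's inequality directly to the samples of one task, which avoids diagonalization.

Linear boundaries obtained from the inequality of Ville (1939) are treated systematically by Howard et al. (2020). The closest use of martingales is by Kassraie et al. (2023), who analyze the group Lasso uniformly in time for a single task with adaptive data. They rely on a stitched boundary, and their regularization grows with the group dimension. In the lifelong setting each task contributes its own coordinates, so a product of independent factors suffices and the dimensions $d_j$ do not enter the bound.

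## 6 Conclusion

The regret guarantee of LiBO follows from one supermartingale and one quadratic inequality. After the first task, wrong kernel estimates cost $\mathcal O(B\log^2(p/\delta))$ throughout the admissible range of $m$. Going beyond $m$ of order $n^2$ requires a different exploration schedule or a weaker notion of compatibility.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 2020.

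D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

P. Kassraie, N. Emmenegger, A. Krause, and A. Pacchiano. Anytime model selection in linear bandits. *NeurIPS*, 2023.

P. Kassraie, J. Rothfuss, and A. Krause. Meta-learning hypothesis spaces for sequential decision-making. *ICML*, 2022.

K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. *COLT*, 2009.

K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

[S] F. Schur, P. Kassraie, J. Rothfuss, and A. Krause. Lifelong bandit optimization: no prior and no regret. *UAI*, PMLR 216:1847–1857, 2023. arXiv:2210.15513.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

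J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

I. Ziemann. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881, 2025.

## A Consistency of Meta-KGL (Proof of Theorem 3.3)

We use Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_sM_s\ge t)\le1/t$ for every $t>0$. Put
$$
\xi_{r,j}=\frac1\sigma\sum_{i\le n_r}\varepsilon_{r,i}\,\phi_j(x_{r,i}),
\qquad
Q_{s,j}=\sum_{r\le s}\|\xi_{r,j}\|^2 .
$$
Since $\Phi$ is block diagonal, $\|(\Phi^\top\varepsilon)^{(j)}\|^2=\sigma^2Q_{s,j}$ at stage $s$.

**Lemma A.1.** *With probability at least $1-\delta/4$, for all $s\le m$ and $j\le p$,*
$$
Q_{s,j}\le\frac{N_s}{1-\theta}+\frac{2\bar nL}{\theta}.
$$

*Proof.* Condition on the forced actions. Fix $r$ and $j$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^{d_j}$. Each $g_i=g^\top\phi_j(x_{r,i})$ is a centered Gaussian of variance at most one, so $\mathbb Ee^{\theta g_i^2/2}\le(1-\theta)^{-1/2}\le e^{\theta/(2(1-\theta))}$. Hence
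$$
\mathbb E\,e^{\frac{\theta}{2\bar n}\|\xi_{r,j}\|^2}
=\mathbb E\,e^{\sqrt{\theta/\bar n}\;g^\top\xi_{r,j}}
\le\mathbb E\prod_{i\le n_r}e^{\frac{\theta}{2\bar n}g_i^2}
\le\prod_{i\le n_r}\big(\mathbb E\,e^{\theta g_i^2/2}\big)^{1/\bar n}
\le e^{\frac{\theta}{2\bar n}\cdot\frac{n_r}{1-\theta}} .\tag{6}
$$
The equality is the Gaussian moment generating function. The first inequality integrates out the noise for fixed $g$. The second is Hölder's inequality with $\bar n$ factors, of which $\bar n-n_r$ equal one.

The noise in different tasks is independent, so (6) shows that
$$
M_s=\frac1p\sum_{j=1}^p\exp\Big(\frac{\theta}{2\bar n}\Big(Q_{s,j}-\frac{N_s}{1-\theta}\Big)\Big)
$$
is a nonnegative supermartingale with $M_0=1$. With probability at least $1-\delta/4$ it stays below $4/\delta$. Every exponential in the sum then stays below $4p/\delta=e^L$. ∎

**Lemma A.2.** *If (2) holds at stage $s$ and $\max_jQ_{s,j}\le T_s$, then $\hat J_s=J^\star$.*

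*Proof.* Put $\Delta=\hat\beta-\beta^\star$ and
$$
a=\frac1{\sqrt s}\sum_{j\in J^\star}\|\Delta^{(j)}\|,\qquad
b=\frac1{\sqrt s}\sum_{j\notin J^\star}\|\Delta^{(j)}\| .
$$
By hypothesis, $\|(\Phi^\top\varepsilon)^{(j)}\|\le\lambda N_s/(4\sqrt s)$ for all $j$. Compare the loss at $\hat\beta$ with the loss at $\beta^\star$. The triangle inequality for the penalty and Cauchy–Schwarz in each group give
$$
\frac{\|\Phi\Delta\|^2}{N_s}
\le\frac{2\varepsilon^\top\Phi\Delta}{N_s}+\lambda(a-b)
\le\frac\lambda2(a+b)+\lambda(a-b)
=\frac\lambda2(3a-b).
$$
Thus $b\le3a$, and (2) applies with $J=J^\star$ and $v=\Delta$. It yields
$$
c_\kappa^2a^2\le\frac\lambda2(3a-b).\tag{7}
$$
Therefore $a+b\le4a-2c_\kappa^2a^2/\lambda\le2\lambda/c_\kappa^2<\bar\omega$, where the middle step maximizes over $a$. So $\|\Delta^{(j)}\|<\bar\omega\sqrt s$ for every $j$. It follows that $\|\hat\beta^{(j)}\|<\omega\sqrt s$ for $j\notin J^\star$. By Assumption 3.1, $\|\hat\beta^{(j)}\|>(c_1-\bar\omega)\sqrt s\ge\omega\sqrt s$ for $j\in J^\star$. ∎

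**Proof of Theorem 3.3.** The events of Assumption 3.2 and Lemma A.1 hold together with probability at least $1-\delta/2$. On their intersection, (3) and (4) give $Q_{s,j}\le(1-\theta)T_s+\theta T_s=T_s$ for all $j$. Now apply Lemma A.2. ∎

## B Lifelong Analysis (Proof of Theorem 4.1)

Run LiBO and the oracle with the same forced actions, noise variables and per-task random seeds. The two runs coincide on every task $s$ with $\hat k_{s-1}=k^\star$. With probability at least $1-\delta$, both the oracle guarantee and the conclusion of Theorem 3.3 hold.

On this event the runs differ on at most $1+\tau$ tasks, each costing at most $2Bn$. The forced steps cost at most $2BN_m$. The remaining steps are among the BaseBO steps of the oracle run. Since instantaneous regret is nonnegative, they cost at most $R^\star(m,n)$. This proves (5).

Now take a LiBO schedule. Every $n_r$ is positive, since otherwise a nonzero vector supported on task $r$ and one group in $J^\star$ would violate (2). Thus $n_r\ge\max\{1,\lfloor t_r\rfloor\}\ge t_s/2$ for $r\le s$. Together with $\sum_{r\le s}r^{-1/4}\le\frac43s^{3/4}$, this gives
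$$
\tfrac12\sqrt n\,s^{3/4}\le N_s\le\tfrac43\sqrt n\,s^{3/4},\qquad\bar n\le2\sqrt n .\tag{8}
$$
Consequently,
$$
\frac{\theta^2T_s}{2\bar n}\ge\frac{\theta^2\lambda^2\sqrt{ns}}{256\,\sigma^2}=\frac{\sqrt{ns}}{C}.
$$
So (4) can fail only if $ns<C^2L^2$. When (3) holds at all stages, we get $n\tau\le\min\{mn,C^2L^2\}$. Substituting this and (8) into (5) completes the proof. ∎

### B.1 Recovering the Earlier Bounds (Proof of Corollary 4.2)

(a) The ratio $N_s/s$ is non-increasing, so $T_s\ge\rho^2N_s$ for $s\le m$. With $\theta=1-1/\rho$, condition (3) holds at all stages, and $\theta^2T_s\ge(\rho-1)^2N_s\ge2n_1L$ for $s\ge m_0$. Hence $1+\tau\le m_0$ in (5).

(b) Use $\min\{x,z\}\le x^{1/3}z^{2/3}$ and $L\le3\log(mp/\delta)$.

(c) We bound $p$ by the usual volume argument. At stage 1, choose a unit vector $u_j$ supported on group $j$, for each $j$. The points $\Phi u_j/\sqrt{n_1}$ lie in the unit ball of $\mathbb R^{n_1}$. They are $c_\kappa$-separated, by (2) with $J=\{j\}$ and $v=u_j-u_{j'}$. Comparing volumes gives $p\le(1+2/c_\kappa)^{n_1}$.

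For $\delta\ge e^{-\sqrt n}$ we therefore have $L^2=\mathcal O(n)$, and the last term of Theorem 4.1 is $\mathcal O(Bn)$. If $m\ge n^{2/3}$, then also $n\le m^{3/4}\sqrt n$. ∎

## C Necessity of the Amendments (Proof of Proposition 4.3)

**Environment.** Let $\mathcal X=\{1,2\}$, $p=2$, $\phi_j(x)=\mathbf 1\{x=j\}$, $J^\star=\{1\}$ and $f_s=\phi_1$. The noise is uniform on $\{-1,1\}$, so we may take $B=c_1=\sigma=1$. Let $m\le n^2/16$ and $n_s=\lfloor t_s\rfloor\ge2$. The forced actions alternate between the two arms in each task, which is a possible outcome of uniform sampling.

In each task $r\le s$, each arm is sampled at least $n_s/3\ge2t_s/9$ times, while $N_s/s\le4t_s/3$. Hence $\frac s{N_s}\|\Phi v\|^2\ge\|v\|^2/6$, and (2) holds with $c_\kappa^2=1/6$. We take $\omega=1/2$ and $\lambda=\bar\omega c_\kappa^2/8=1/96$.

**Base algorithm.** Given $k^\star$, BaseBO pulls arm 1 for $\lceil n^{3/4}\rceil$ steps. It then commits to arm 1 if the average of these rewards is positive, and to arm 2 otherwise. Given any other kernel, it always pulls arm 2.

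Consider any reward $z\phi_1$ with $|z|\le1$. If $|z|\le n^{-1/16}$, a wrong commitment costs at most $n^{15/16}$. Otherwise a wrong commitment has probability at most $\exp(-n^{5/8}/2)$, by Hoeffding's inequality. Thus $R^\star(m,n)=3mn^{15/16}$ is a valid worst-case oracle bound for large $n$ whenever $\log(m/\delta)=\mathcal O(\sqrt n)$.

In our environment, each task played with a wrong kernel costs at least $n-\sqrt n$. We now let $n\to\infty$. In the first two cases $m$ is fixed, so (3) eventually holds with $\theta=1/2$.

**1. The first task.** Take $m=1$ and $\delta=1/2$. Since $\hat k_0\ne k^\star$, the excess regret is $(1-o(1))n$. The bound without $Bn$ is $\mathcal O(\sqrt n)$.

**2. The exponent.** Suppose the bound held with an exponent $\alpha<4/3$ and hidden constant $K$. Fix $m>K$ and set $\delta=2^{-N_m-1}$, so that $\log(mp/\delta)=\Theta(\sqrt n)$. The supposed bound is then $(K+o(1))n$.

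With probability $2\delta$, the noise equals $-1$ at every forced step. All forced rewards of arm 1 are then zero. The loss separates over the two groups, so $\hat\beta^{(1)}=0$ at every stage. Every task is played with a wrong kernel, and the excess regret is $(m-o(1))n$. This is a contradiction.

**3. The sample-size condition.** Take $n$ divisible by 4, $m=n^2/16$ and $\delta=1/2$. For $m/5<r\le m$ we have $2\le t_r<3$, so each arm is sampled exactly once in the forced steps of task $r$. Let $z_r\in\{-1,1\}$ be the reward observed there at arm 2.

Fix $s\ge m/2$ and put $I=\{r:m/5<r\le s\}$. Then $|I|\ge3s/5$ and $N_s\le4s$. The first-order optimality condition for group 2 gives
$$
\Big(\sum_{r\in I}\big(z_r-\hat\beta^{(2)}_r\big)^2\Big)^{1/2}
\le\big\|\big(\Phi^\top(y-\Phi\hat\beta)\big)^{(2)}\big\|
\le\frac{\lambda N_s}{2\sqrt s}\le\frac{\sqrt s}{48}.
$$
Hence $\|\hat\beta^{(2)}\|\ge(\sqrt{3/5}-1/48)\sqrt s>\omega\sqrt s$. So $2\in\hat J_s$ for every $s\ge m/2$, whatever the noise. The excess regret is at least $(1/2-o(1))mn$, which has order $n^3$, while the bound in Corollary 4.2(b) is $\mathcal O(n^2)$. ∎
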